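\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\hat}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\diag}{\operatorname{diag}}
\allowdisplaybreaks

\title[Weight Quantization by Graded Ranges]{Near-Optimal Weight Quantization in Polynomial Time by Graded Ranges: Overparameterized and Ill-Conditioned Random Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper asks how quantization ranges should be chosen so that near-optimal quantized weights can be found in polynomial time. We study random linear models in the proportional regime and let the range vary from weight to weight. We prove three results. (i) Take a Gaussian design with $M$ samples and $N$ weights, where $N/M$ is a large constant, and any centered alphabet with $K\ge2$ levels. With ranges that decay geometrically after an initial group, a randomized polynomial-time algorithm fits every label vector in a given ball with squared error $O(K^{-2N/M})$ times the squared radius. Up to a constant depending only on the alphabet, no choice of ranges or algorithm does better. (ii) Take a Haar-rotated Hessian whose log-eigenvalues have a limiting density of total variation $\theta$. On an unbounded integer grid with Cholesky-matched steps, polynomial-time rounding comes within a factor $1+O(\theta\log(2+1/\theta))$ of the Shannon bound. Hence the $0.255$-bit loss of successive rounding on this grid can be removed as $\theta\to0$. (iii) For unregularized regression with such a covariance, $M/N\to\alpha>1$ and a randomly shifted grid, we determine the generalization error of the exact quantized minimizer and of our algorithm, up to a term that vanishes with $\theta$.
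\end{abstract}

\maketitle

\section{Introduction}

The memory needed for the weights of a large model is commonly reduced by \emph{quantization}: each weight is stored as a small integer times a scale. This scalar format is cheap to decode. Its drawback is that fitting the weights becomes a discrete least squares problem, which is hard in the worst case.

The hyperparameters of a quantizer therefore have two roles. They determine how good the best quantized model is, and they determine whether that model can be found. Kashiwamura, Sakata and Imaizumi \cite{KSI} examined both roles for Gaussian linear regression by the replica method. They predicted that the range has an optimal value, that non-uniform levels improve algorithmic stability, and that quantization postpones overparameterization. They left open whether message passing reaches the theoretical limit and how the hyperparameters should be selected.

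In this study, we treat algorithm and hyperparameters as a single design problem. Can the ranges be chosen so that an efficient algorithm is nearly as good as \emph{any} algorithm with \emph{any} ranges? We answer yes in two regimes. The non-uniformity that achieves this is across weights: the logarithms of the ranges should be spread evenly. We call such ranges \emph{graded}. Our contributions are as follows.
\begin{itemize}
\item For isotropic Gaussian data with a large ratio $N/M$ of weights to samples, graded ranges allow training loss of order $K^{-2N/M}$ in polynomial time, for every centered alphabet with $K$ levels. This is the order of the counting bound. It holds already for one-bit weights (Theorem~\ref{thm:over}).
\item For a Haar-rotated Hessian with a widely and smoothly spread log-spectrum, a plain integer grid with graded steps is almost as good as the best lattice of the same density. A polynomial-time algorithm achieves this for every target (Theorem~\ref{thm:grid}).
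\item For unregularized regression with such a covariance and more samples than weights, quantization on a randomly shifted grid affects generalization almost exactly like added label noise of a known variance (Theorem~\ref{thm:gen}).
\end{itemize}
All three rest on one rounding algorithm. No replica ansatz or hardness assumption is used.

\subsection{Related Studies}

The standard rounding method, GPTQ \cite{GPTQ}, is equivalent to Babai's nearest plane algorithm \cite{Babai}, and is often preceded by a random rotation \cite{QuIP}. The strongest high-rate guarantee that we know for scalar grids is that of WaterSIC \cite{WaterSIC,OP}, which matches the steps to the Cholesky pivots. For every Hessian it is within the factor $2\pi e/12$, or $0.255$ bit per weight, of the Shannon bound. Subsequent analyses retain this factor \cite{BS,Li}, and trellis codes reduce it by leaving the scalar format \cite{QTIP}. Theorem~\ref{thm:grid} keeps the grid of WaterSIC and changes only the rounding.

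For overparameterized models with a shared range, known efficient methods have errors that decay polynomially in $N/M$ \cite{LS}. In closely related homogeneous problems the optimum is exponentially small, and there is evidence that efficient algorithms cannot approach it \cite{GKPX,BRVV}. Geometric power allocation is a classical device in multiuser decoding \cite{CMT} and in sparse regression codes \cite{VST}. The latter reach the rate-distortion bound with a greedy encoder, but need large one-hot sections and a superlinear number of columns. Chou and G\"unt\"urk \cite{CG} obtain nearly optimal exponential accuracy for Gaussian frames by designing the reconstruction vectors. In our problem these vectors are the given features, and only their lengths can be designed. Spatial coupling plays a role similar to grading in \cite{AMV}.

Our algorithm belongs to the incremental methods developed for spin glasses \cite{Subag,Montanari,JSS}. For perceptron models, Huang, Sellke and Sun \cite{HSS} characterize what such methods achieve through stochastic control. Rounding by a random walk also appears in \cite{DiscQuant}. We borrow the scalar process from stochastic localization \cite{Eldan} and the alternation of traceless matrices from orthogonal message passing \cite{MP}. The entropy computation in Lemma~\ref{lem:scalar} is a periodic form of an identity used in \cite{EM}. What is new here is that, with graded ranges, an explicit control of this kind meets the information-theoretic bound.

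\section{Problem Setup}

We write $\|z\|_H^2=z^\top Hz$, and $\ntr$ for the trace divided by the dimension. Logarithms are natural. ``With high probability'' means with probability tending to one as $N\to\infty$. Running times count real arithmetic operations, and treat as unit operations the scalar tasks of sampling a one-dimensional law, computing its variance and matching its mean.

\subsection{Quantization}
We consider two scalar formats.

\subsubsection{Finite Alphabet with Graded Ranges}
Let $\Omega\subset\R$ consist of $K\ge2$ levels that sum to zero. This includes the uniform and non-uniform alphabets of \cite{KSI}. Given ranges $\omega_i\ge0$, the weights satisfy $\hat w_i\in\omega_i\Omega$.

\subsubsection{Integer Grid with Graded Steps}
Let $H=U^\top U$ be positive definite, with $U$ upper triangular and $U_{ii}>0$. For $D>0$, following \cite{WaterSIC}, set
\begin{equation}\label{eq:grid}
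\Delta_i=\frac{\sqrt{2\pi eD}}{U_{ii}},\qquad \mathcal L=\prod_{i=1}^N\Delta_i\Z .
\end{equation}
Suppose that a target $w$ is uniform modulo $\mathcal L$, and let $\hat w\in\mathcal L$ be any randomized rounding with finite mean squared error. The error $z=\hat w-w$ is uniform modulo $\mathcal L$, so it has a density bounded by $1/\prod_i\Delta_i$. Gaussians maximize entropy under a second moment constraint, so
\begin{equation}\label{eq:shannon}
\det\bigl(H^{1/2}\,\E[zz^\top]\,H^{1/2}\bigr)\ge D^N,\qquad\text{hence}\qquad \frac1N\E\|\hat w-w\|_H^2\ge D .
\end{equation}
This is the \emph{Shannon bound}. It holds for every lattice with the same density as $\mathcal L$. Babai's algorithm gives $\frac{2\pi e}{12}D$ on average and at most $\frac{2\pi e}{4}D$ for every target.

\subsection{Learning Problem with Linear Model}
Let $X=X_0\Sigma^{1/2}$, where $X_0\in\R^{M\times N}$ has independent $\mathcal N(0,1/N)$ entries and $M/N\to\alpha$. The labels are $y=Xw^0+\sigma g$, with independent $w^0\sim\mathcal N(0,\rho I)$ and $g\sim\mathcal N(0,I)$. The training loss is $\|y-X\hat w\|^2$, without regularization. The generalization error is
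\[
E_g=\frac12\,\E\Bigl[\sigma^2+\frac1N\|\hat w-w^0\|_\Sigma^2\Bigm|X,\Sigma\Bigr].
\]
The data model of \cite{KSI} is the case $\Sigma=I$.

We call $\Sigma$ \emph{$\theta$-spread} if the following hold. First, $\Sigma=O\Lambda O^\top$, where $O$ is Haar orthogonal and independent of $(X_0,w^0,g)$, and $\Lambda$ is a deterministic positive diagonal matrix. Second, the empirical law of $\log\Lambda_{ii}$ converges weakly to a law whose density has total variation at most $\theta$ as a function on $\R$. The first condition can be enforced by rotating the features at random. The power law $\Lambda_{ii}=(N/i)^a$ has $\theta=2/a$. A geometric spectrum with condition number $e^L$ has $\theta=2/L$.

\section{Scalar Channel Analysis}

We reduce rounding to a one-dimensional calculation. For a law $P$ on $\R$, let
\[
P^{h,s}(dz)\propto e^{hz-sz^2/2}P(dz).
\]
Call $P$ \emph{$V_*$-regular} if $P^{h,s}$ exists and has variance at most $V_*$ for all $h\in\R$ and $s\ge0$. Observe $Z\sim P$ through $h_s=sZ+W_s$, where $W$ is an independent Brownian motion. The posterior law of $Z$ at time $s$ is $P^{h_s,s}$. Denote its variance by $V_s$, and set
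\[
v_P(s)=\E V_s,\qquad u_P(s)=\E V_s^2 .
\]
We use the following facts from \cite{GSV,GWSV}:
\begin{equation}\label{eq:mmse}
v_P'=-u_P,\qquad v_P(s)\le\frac1s,\qquad v_P''=\E[2V_s^3-M_{3,s}^2],
\end{equation}
where $M_{3,s}$ is the third central moment of the posterior. If $P$ has finite support, then $\int_0^\infty v_P$ equals twice the entropy of $P$. A regular law is sub-Gaussian about its mean with variance proxy $V_*$, so $|v_P''|\le CV_*^3$.

For a compactly supported law $\mu$ on $[0,\infty)$ and $r\in[0,1]$, define
\begin{gather*}
\kappa_\mu(r)=\inf\Bigl\{\int\lambda\,\tau(\lambda)^2\,d\mu:\ \int\tau^2\,d\mu=1,\ \Bigl(\int\tau\,d\mu\Bigr)^2\ge1-r\Bigr\},\\
c_\mu(v,u)=u\,\kappa_\mu(v^2/u)\quad(v^2\le u),\qquad c_\mu(0,0)=0.
\end{gather*}
The function $\kappa_\mu$ is nonincreasing, and $\kappa_\mu(0)=\int\lambda\,d\mu$. The constraint says that $\tau$ or $-\tau$ makes an angle of at most $\arcsin\sqrt r$ with the constant function $1$ in $L^2(\mu)$. Turning $\tau$ by a small angle changes the objective by a uniformly small amount. Hence $\kappa_\mu$ and $c_\mu$ are continuous.

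\begin{proposition}[Rounding with prescribed marginals]\label{prop:round}
Let $H$ be an orthogonally invariant positive semidefinite $N\times N$ random matrix. Assume that its spectral law converges to $\mu$ in probability and that $\|H\|\le C_0$ with high probability. Fix $V_*,\eta>0$. There is a randomized polynomial-time algorithm for which the following holds with high probability over $H$.

For all $V_*$-regular laws $P_1,\dots,P_N$, with means $w_1,\dots,w_N$, the output satisfies $\hat w_i\sim P_i$ and
\begin{equation}\label{eq:round}
\frac1N\E\|\hat w-w\|_H^2\le\int_0^\infty c_\mu\bigl(\bar v(s),\bar u(s)\bigr)\,ds+\eta .
\end{equation}
Here $\bar v=\frac1N\sum_iv_{P_i}$, $\bar u=\frac1N\sum_iu_{P_i}$, and $\E$ is over the algorithm. If the spectrum of $H$ is deterministic, the exceptional probability is at most $e^{-cN^2}$ for some $c>0$ and all large $N$.
\end{proposition}

The laws $P_i$ may depend on $H$. The proof is in Section~\ref{sec:alg}.

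An informal calculation shows why grading helps. If $H$ is a projection of rank $\alpha N$, the integrand in \eqref{eq:round} vanishes when $\bar v^2\ge\alpha\bar u$. Let $P$ be uniform on $\Omega$ and let $P_i$ be uniform on $K^{-i/M}\Omega$. Ignoring the two ends of this sequence,
\[
\bar v(s)=\frac{\alpha}{2s\log K}\int_0^\infty v_P=\frac\alpha s,\qquad \bar u(s)=\frac{\alpha}{s^2}.
\]
Thus the condition for zero cost holds with equality at the decay rate $K^{-1/M}$, which is the rate that appears in the counting bound.

\section{Result}

\subsection{Optimal Ranges under Overparameterization}

\begin{theorem}\label{thm:over}
Let $\Sigma=I$, let $\Omega$ have $K\ge2$ levels summing to zero, and let $\mathcal B=\{y\in\R^M:\|y\|^2\le MR^2\}$ with $R>0$. There are constants $\alpha_0\in(0,1/4]$ and $C_\Omega$, depending only on $\Omega$, such that the following hold.
\begin{enumerate}
\item[(a)] Let $M/N\to\alpha\in(0,\alpha_0)$. There are ranges depending only on $\Omega,M,N,R$ and a constant $c>0$ with the following property. For large $M$, with probability at least $1-e^{-cM}$ over $X$, a randomized algorithm finds for every $y\in\mathcal B$, in expected polynomial time, weights $\hat w_i\in\omega_i\Omega$ with
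\[
\|y-X\hat w\|^2\le C_\Omega\,MR^2\,K^{-2N/M}.
\]
\item[(b)] For each $\eta\in(0,1)$ there are $c,C,M_0>0$, depending only on $\Omega$ and $\eta$, such that for all $M\ge M_0$ and all $N$ the same conclusion holds with probability at least $1-Ne^{-cM}$ and with the bound $C\,MR^2K^{-2(1-\eta)N/M}$.
\item[(c)] Fix $X$ and any alphabets $\Omega_1,\dots,\Omega_N$ of at most $K$ levels each, which may depend on $X$. Some $y\in\mathcal B$ satisfies $\|y-X\hat w\|^2\ge MR^2K^{-2N/M}$ for all $\hat w\in\prod_i\Omega_i$. For $y=Xw^0+\sigma g$, every estimator with values in $\prod_i\Omega_i$ satisfies
\[
\E\bigl[\|y-X\hat w\|^2\bigm|X\bigr]\ge M\det(\rho XX^\top+\sigma^2I)^{1/M}K^{-2N/M}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:over}. Apart from the first $O(M)$ weights, the ranges in (a) are proportional to $K^{-i/M}$. We note two implications.

(I): For $\alpha<\alpha_0$, with high probability the determinant factor in (c) is at least $(\rho+\sigma^2)/5$, and $y\in\mathcal B$ for $R^2=2(\rho+\sigma^2)$. So in the data model of \cite{KSI}, the best training loss per sample over all $K$-level alphabets has order $(\rho+\sigma^2)K^{-2/\alpha}$, and this order is reached efficiently. A small relative loss $\epsilon$ requires $\log(1/\epsilon)/(2\log K)+O_\Omega(1)$ weights per sample, whether or not computation is limited.

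(II): Greedy methods cannot do this. For a fixed $y$, suppose each weight is chosen without looking at later columns. A fresh Gaussian direction removes at most a fraction $1/M$ of the squared residual in expectation. The expected loss is then at least $(1-1/M)^N\|y\|^2\approx e^{-N/M}\|y\|^2$, even with real weights. Theorem~\ref{thm:over} gives the rate $4^{-N/M}$ with one bit per weight.

\subsection{Removing the Space-Filling Loss}

\begin{theorem}\label{thm:grid}
There is an absolute constant $C$ for which the following holds with
\[
\delta(\theta)=C\theta\log(2+1/\theta).
\]
Let $\Sigma$ be $\theta$-spread. Let $H=\Sigma$, or let $H=X^\top X$ with $\alpha>1$. There is a randomized polynomial-time algorithm such that, with high probability over $H$, for every $D>0$ and every $w\in\R^N$ its output $\hat w$ lies in the grid \eqref{eq:grid} and satisfies
\[
\frac1N\E\|\hat w-w\|_H^2\le(1+\delta(\theta))\,D .
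\]
\end{theorem}

The proof is in Appendix~\ref{app:grid}. By \eqref{eq:shannon}, the guarantee for the \emph{worst} target is within a factor $1+\delta(\theta)$ of the best \emph{average} error of any lattice of the same density. Some assumption on the spectrum is necessary, since for $H=I$ the factor $2\pi e/12$ cannot be improved on a product grid.

To express the result in bits, let $w\sim\mathcal N(0,\rho I)$ and let $D\to0$ with $H$ fixed. Then $\E\hat w_i^2\to\rho$, and the entropy of $\hat w_i$ is at most $\frac12\log(2\pi e(\E\hat w_i^2/\Delta_i^2+1/12))$. The average entropy per weight is therefore at most $\frac12\log(\rho(\det H)^{1/N}/D)+o(1)$. The first term is the rate-distortion function at $D$. So the high-rate gap is at most $\frac12\log_2(1+\delta(\theta))$ bits per weight, compared with $0.255$ bit in \cite{WaterSIC,OP}.

\subsection{Effect on Generalization}

\begin{theorem}\label{thm:gen}
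Let $\Sigma$ be $\theta$-spread, let $\alpha>1$, fix $D>0$, and write $\delta=\delta(\theta)$. Form the grid \eqref{eq:grid} from $H=X^\top X$, and shift its coordinates by independent offsets, uniform on $[0,\Delta_i)$. Let $\hat w$ be either the exact minimizer of the training loss on this grid, or the rounding of the least squares solution by Theorem~\ref{thm:grid}. Then, with high probability,
\[
\Bigl|\,2E_g-\sigma^2-\frac{\sigma^2+D}{\alpha-1}\Bigr|\le\frac{2\sqrt\delta+\delta}{(\sqrt\alpha-1)^2}\,D+o(1).
\]
In both cases, with high probability, the expected training loss given $X$ exceeds that of unquantized least squares by an amount in $[ND,(1+\delta)ND]$.
\end{theorem}

The proof is in Appendix~\ref{app:gen}. Unquantized least squares has $2E_g\to\sigma^2+\sigma^2/(\alpha-1)$. For small $\theta$, quantization thus acts like extra noise of variance $D$ on the training labels. This gives a selection rule: the choice $D=\epsilon\sigma^2$ in \eqref{eq:grid} raises the excess risk by a factor close to $1+\epsilon$.

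\section{Rounding Algorithm and Its Analysis}\label{sec:alg}

Algorithm~\ref{alg} simulates the scalar channel of each weight exactly. The noises of different weights are correlated, so that the vector of posterior means moves in directions where $H$ is small.

\begin{algorithm}[ht]
\begin{algorithmic}
\STATE{\textbf{Initialize} $h_i=0$ for all $i$.}
\FOR{$t=0,\dots,n-1$}
\STATE{$V_i\gets$ the variance of $P_i^{h_i,t\epsilon}$}
\STATE{Draw $Z_i\sim P_i^{h_i,t\epsilon}$ for all $i$, and $\zeta\sim\mathcal N(0,\Gamma(V))$, all independently}
\STATE{$h_i\gets h_i+\epsilon Z_i+\sqrt\epsilon\,\zeta_i$}
\ENDFOR
\STATE{\textbf{Output} independent draws $\hat w_i\sim P_i^{h_i,n\epsilon}$.}
\end{algorithmic}
\caption{Rounding with step $\epsilon$ and $n$ rounds; $\Gamma(V)$ is given by Lemma~\ref{lem:step}.}
\label{alg}
\end{algorithm}

\subsection{Choice of the Correlations}

\begin{lemma}\label{lem:step}
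Under the assumptions of Proposition~\ref{prop:round}, and with the probability stated there, the following holds. For every diagonal matrix $V$ with entries in $[0,V_*]$, one can compute in polynomial time a positive semidefinite matrix $\Gamma(V)$ with unit diagonal such that
\[
\ntr\bigl(HV\Gamma(V)V\bigr)\le c_\mu(\ntr V,\ntr V^2)+\eta .
\]
Moreover, $\|\Gamma(V)\|$ is bounded independently of $N$ and $V$.
\end{lemma}

\begin{proof}
\emph{Step 1: uniform freeness.} Write $H=O\Lambda O^\top$ with $O$ Haar on $SO(N)$ and independent of $\Lambda$. Say that a matrix has type A if it is diagonal, and type B if it equals $OFO^\top$ with $F$ diagonal.

Consider $\ntr(A_1B_1\cdots A_jB_j)$ for fixed $j\ge1$ and traceless contractions of the indicated types. For deterministic diagonal entries, its expectation tends to zero by asymptotic freeness \cite{CS}. The convergence is uniform in the entries, as one sees by passing to subsequences along which their joint empirical laws converge. The trace is $O(N^{-1/2})$-Lipschitz in $O$ for the Frobenius norm. By concentration on $SO(N)$ \cite{Meckes}, a deviation of fixed size has probability at most $e^{-cN^2}$. The diagonal entries have an operator norm net of size $e^{O(N)}$. So, outside an event of probability $e^{-c'N^2}$, all such traces of bounded length are below any prescribed tolerance.

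Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $V$, by taking the tolerance small and $N$ large. We obtain the following property.
\begin{quote}
$(*)$ Let $W$ be an alternating product of bounded traceless factors that begins and ends with the same type. Let $Y$ be any bounded matrix of the other type. Then $\ntr(YW)=o(1)$.
\end{quote}
For traceless $Y$ this was just shown. For $Y=I$, merge the two end factors of $W$ cyclically and use induction on the length.

\emph{Step 2: a spectral filter.} Fix a small $\eta'>0$. There are $c_0>0$ and a finite family of polynomials such that each $r\in[0,1]$ satisfies one of two alternatives. Either $\kappa_\mu(0)\le\kappa_\mu(r)+\eta'$, or the family contains a $\tau$ with
\[
\int\tau^2d\mu=1,\qquad\int\lambda\tau^2d\mu\le\kappa_\mu(r)+\eta',\qquad c_0\le1-\Bigl(\int\tau\,d\mu\Bigr)^2\le r-c_0 .
\]
To construct it, take polynomial approximations of near-minimizers on a fine grid of values of $r$, and use the one at a grid point slightly below $r$. By continuity of $\kappa_\mu$, the first alternative covers the cases where $r$ is close to zero or the polynomial is $\mu$-a.e.\ constant.

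Let $r=(\ntr V)^2/\ntr V^2$. If $\ntr V^2\le\eta'$ or the first alternative holds, take $\Gamma=I$. This suffices because $\ntr(HV^2)=\ntr H\,\ntr V^2+o(1)$. Otherwise put
\[
T=\frac{\tau(H)}{(\ntr\tau(H)^2)^{1/2}},\qquad b=\ntr T,\qquad a=\sqrt{1-b^2}.
\]
By convergence of the spectral law, $a$ and $|b|$ are bounded away from zero and $a\le\sqrt r$. Choose signs $\varepsilon_i$ such that
\[
S=\diag(\varepsilon_iV_i)/(\ntr V^2)^{1/2}
\]
has $\ntr S=a+O(1/N)$. This is possible because flipping the signs one at a time moves $\ntr S$ from $\sqrt r$ to $-\sqrt r$ in steps of size $O(1/N)$. Define $A$ and $B$ by
\[
S=aI+bA,\qquad T=bI+aB .
\]
They are bounded and have types A and B. Both have normalized trace $o(1)$, and both of their squares have normalized trace $1+o(1)$.

\emph{Step 3: construction.} For fixed $j,l\ge1$, bounded $F$ of type A and bounded $Y$ of type B,
\begin{equation}\label{eq:orth}
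\begin{aligned}
\ntr\bigl[F(BA)^j(AB)^l\bigr]&=1_{j=l}\ntr F+o(1),\\
\ntr\bigl[YA(BA)^j(AB)^lA\bigr]&=1_{j=l}\ntr Y+o(1).
\end{aligned}
\end{equation}
Indeed, write the square in the middle as $I$ plus a remainder of normalized trace $o(1)$. The remainder contributes $o(1)$ by $(*)$. Repeat this step. If $j=l$, the identity is left. Otherwise an alternating word of even length is left. One of its end factors can be merged with $F$ or $Y$, and $(*)$ applies again.

For a large fixed $k$, let $G=k^{-1/2}\sum_{j=1}^k(BA)^j$. The definitions of $A$ and $B$ give the telescoping identity
\[
SG-TAG=a(G-BAG)=ak^{-1/2}\bigl(BA-(BA)^{k+1}\bigr).
\]
Apply \eqref{eq:orth} with $Y=HT^2$ to $TAG$, and with $F=I$ to the right side. This yields
\begin{equation}\label{eq:SG}
\ntr(HSGG^\top S)^{1/2}\le\ntr(HT^2)^{1/2}+(2C_0/k)^{1/2}+o(1).
\end{equation}
Let $d_i=(GG^\top)_{ii}$. Taking $F=\diag(\operatorname{sign}(d_i-1))$ in \eqref{eq:orth} shows that $\frac1N\sum_i|d_i-1|=o(1)$. For independent standard Gaussian vectors $g,g'$, let $\Gamma(V)$ be the covariance of
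\[
\zeta_i=\varepsilon_i\Bigl(\frac{(Gg)_i}{\max(1,\sqrt{d_i})}+\sqrt{(1-d_i)_+}\;g_i'\Bigr).
\]
It has unit diagonal and norm at most $\|G\|^2+1$. Also $\E(\varepsilon_i\zeta_i-(Gg)_i)^2\le|d_i-1|$. Therefore
\[
\ntr(HV\Gamma V)=\ntr V^2\cdot\ntr(HSGG^\top S)+o(1).
\]
The lemma follows from \eqref{eq:SG} with $\eta'$ small and $k$ large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:round}}
Fix $H$ in the event of Lemma~\ref{lem:step}, applied with an accuracy $\eta'$. Given the past of \emph{all} coordinates, each $h_i$ makes exactly the transition of its scalar channel, because $\zeta_i$ is standard Gaussian and independent of $Z_i$. Hence $\hat w_i\sim P_i$, and the vector $m^t$ of means of the laws $P_i^{h_i,t\epsilon}$ is a martingale with $m^0=w$. By orthogonality of increments and \eqref{eq:mmse},
\begin{equation}\label{eq:sum}
\frac1N\E\|\hat w-w\|_H^2\le\sum_{t<n}\frac1N\E\|m^{t+1}-m^t\|_H^2+\frac{C_0}{n\epsilon}.
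\end{equation}

Consider one coordinate at time $s=t\epsilon$. Let $m,V$ be its mean and variance before the round, and $m',V'$ those after it. Conditionally on the past,
\[
\E(m'-m)^2=V-\E V',\qquad \E[(m'-m)\zeta]=\sqrt\epsilon\,\E V',
\]
where the second identity is Gaussian integration by parts. Averaging over the past and using \eqref{eq:mmse} gives
\[
\E\bigl(m'-m-\sqrt\epsilon\,V\zeta\bigr)^2=\bigl[v(s)-v(s+\epsilon)-\epsilon u(s)\bigr]+2\epsilon\,\E[V(V-V')]\le C\epsilon^2 .
\]
Let $V^t$ be the diagonal matrix of variances in round $t$. By Lemma~\ref{lem:step},
\begin{equation}\label{eq:inc}
\frac1N\E\|m^{t+1}-m^t\|_H^2\le\epsilon\,\E\,c_\mu\bigl(\ntr V^t,\ntr(V^t)^2\bigr)+\epsilon\eta'+C\epsilon^{3/2},
\end{equation}
where $C$ depends only on $C_0$ and $V_*$.

We next show that the two empirical averages concentrate. Let $f_i$ be uniformly bounded functions, and let $h_i^t$ be the value of $h_i$ after $t$ rounds. Each increment of the Doob martingale of $\sum_if_i(h_i^t)$ has the form $\sum_i\phi_i(Z_i,\zeta_i)$, with bounded $\phi_i$ determined by the past. Given $\zeta$, the terms are independent and contribute variance $O(N)$. For their conditional means $\bar\phi_i(\zeta_i)$, the Hermite expansion gives
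\[
\operatorname{Var}\sum_i\bar\phi_i(\zeta_i)\le\|\Gamma\|\sum_i\operatorname{Var}\bar\phi_i(\zeta_i)=O(N),
\]
since every entrywise power of a correlation matrix $\Gamma$ has norm at most $\|\Gamma\|$. Thus $\ntr V^t$ and $\ntr(V^t)^2$ have means $\bar v(t\epsilon)$ and $\bar u(t\epsilon)$, and variances $O(1/N)$, uniformly in the laws $P_i$.

The function $c_\mu$ is uniformly continuous on the relevant compact set, and $\bar v,\bar u$ are uniformly Lipschitz. So the sum of the first terms in \eqref{eq:inc} approximates $\int_0^{n\epsilon}c_\mu(\bar v,\bar u)\,ds$. Choose $n\epsilon$ large, then $\epsilon$ and $\eta'$ small, and finally $N$ large. Then \eqref{eq:sum} gives \eqref{eq:round}. \qed

\section{Discussion and Conclusion}

We showed that the ranges of a scalar quantizer can be chosen so that near-optimal weights are computable in two regimes. In overparameterized Gaussian regression, the training loss matches the counting bound up to a constant. For randomly rotated $\theta$-spread covariances, an integer grid approaches the Shannon bound as $\theta\to0$, and the generalization error approaches a closed form.

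The results have several limitations. Theorem~\ref{thm:over} concerns training loss and makes no claim about generalization. Theorem~\ref{thm:grid} improves on the average error of WaterSIC only when $\theta$ is below an absolute constant, which we have not evaluated. The number of rounds and the dimension at which the bounds take effect depend on $\alpha$, the alphabet and the limiting spectrum, and our estimates for them are far from practical. We also do not determine the best efficient performance for a single shared range, the case analyzed in \cite{KSI}. That question remains open here, as do ridge regularization and the replacement of Haar rotations by fast transforms.

\appendix

\section{Proof of Theorem~\ref{thm:over}}\label{app:over}

\subsection{Part (a)}
The constants $c_1,c_2,C,B,R_0$ depend only on $\Omega$. By rescaling the ranges, we may assume that $X$ has $\mathcal N(0,1/M)$ entries and that $R$ equals a small constant $R_0$. Let $B\ge1$ be an integer chosen below, and put $\alpha_0=1/(B+3)$. Divide the weights into three groups, with squared ranges
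\begin{align*}
\omega^2&=1&&\text{for $2M$ weights},\\
\omega^2&=i/(BM)&&\text{for }i=1,\dots,BM,\\
\omega^2&=K^{-2i/M}&&\text{for }i=1,\dots,N-(B+2)M.
\end{align*}
The last of these converges to $q=K^{-2(1/\alpha-B-2)}$.

Let $X_1$ consist of the first $2M$ columns. Kashin's theorem for Gaussian matrices (see \cite{LV}) states that, except with probability exponentially small in $M$, the set $X_1[-1,1]^{2M}$ contains the centered ball of radius an absolute constant times $\sqrt M$. Zero is interior to the convex hull of $\Omega$. So for small $R_0$ and every $y\in\mathcal B$, linear programming gives a vector $w$ with $Xw=y$ that is supported on the first group and has entries in that hull.

In the first group, let $P_i$ be the law on $\{\min\Omega,\max\Omega\}$ with mean $w_i$. In the other groups, let $P_i$ be uniform on $\omega_i\Omega$, which has mean $w_i=0$. These laws have uniformly bounded support, so they are regular.

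Apply Proposition~\ref{prop:round} to the projection $\Pi$ onto the row space of $X$. Here $\mu=\alpha\delta_1+(1-\alpha)\delta_0$, so $L^2(\mu)$ is a plane. Write $\alpha=\sin^2\vartheta$ and $r=\sin^2\vartheta'$. Then $\kappa_\mu(r)=0$ for $r\ge\alpha$, while for $r<\alpha$
\[
\kappa_\mu(r)=\sin^2(\vartheta-\vartheta')=\frac{(\alpha-r)^2}{\sin^2(\vartheta+\vartheta')}\le\frac{(\alpha-r)^2}{\alpha}\le4(\sqrt\alpha-\sqrt r)^2 .
\]
With $a(s)=s\bar v(s)/\alpha$ and $b(s)=s^2\bar u(s)/\alpha$, this gives
\begin{equation}\label{eq:proj}
c_\mu(\bar v,\bar u)\le\frac{4\alpha^2}{s^2}\bigl(\sqrt b-a\bigr)_+^2 .
\end{equation}

Let $v_0,u_0$ be the channel functions of the uniform law on $\Omega$. Those of the uniform law on $\omega\Omega$ are $\omega^2v_0(\omega^2s)$ and $\omega^4u_0(\omega^2s)$. Every law on $\Omega$ satisfies $v(s)+u(s)\le Ce^{-c_1s}$, as one sees by rounding $h_s/s$ to the nearest level. Define
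\[
I(s)=\frac1{2\log K}\int_0^sv_0(z)\,dz,\qquad J(s)=\frac Bs\int_0^sz\,v_0(z)\,dz .
\]
The entropy identity gives $I(\infty)=1$. By convergence of Riemann sums, uniformly in $y$ and in bounded $s$,
\[
a(s)\ge I(s)-I(qs)+J(s)-o(1),\qquad b(s)\le b_0(s)+o(1),
\]
where
\[
b_0(s)=\frac1{2\log K}\int_0^sz\,u_0(z)\,dz+\frac Bs\int_0^sz^2u_0(z)\,dz+Cs^2e^{-c_1s}.
\]

We claim that $b_0\le(I+J)^2$ for all $s>0$, if $B$ is large. For $s\le1$ we have $J\ge Bs\,v_0(1)/2$ and $b_0\le C(1+B)s^2$, which suffices. For $s\ge1$, let $\beta(s)=Ce^{-c_2s}$ bound both $1-I(s)$ and the last term of $b_0$. Since $u_0=-v_0'$, integration by parts gives $b_0\le1+2J+\beta$. Hence
\[
(I+J)^2-b_0\ge J^2-2\beta J-3\beta .
\]
This is nonnegative for large $B$, because $J(s)\ge Bv_0(1)/(2s)$ and $\beta$ does not depend on $B$. The claim follows.

Consequently $(\sqrt b-a)_+\le I(qs)+o(1)$. The part of the integral in \eqref{eq:round} beyond time $s$ is at most $\bar v(s)\le1/s$, and the integrand is uniformly bounded. So \eqref{eq:proj} gives
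\[
\frac1N\E\|\Pi(\hat w-w)\|^2\le4\alpha^2q\int_0^\infty\frac{I(s)^2}{s^2}\,ds+\eta+o(1)\le C\alpha^2q,
\]
where we take $\eta=\alpha^2q$. The integral is finite because $I(s)\le\min(1,Cs)$. Except with exponentially small probability, $\|X\|^2\le5/\alpha$. Then
\[
\E\|y-X\hat w\|^2\le CMq\le C'MR_0^2K^{-2N/M},
\]
with $C'$ depending only on $\Omega$. Repeat the algorithm until the loss is at most twice this bound. By Markov's inequality, at most two runs are needed on average.

\subsection{Parts (b) and (c)}
For (b), choose an integer $k>1/\alpha_0$ with $C_\Omega\le K^{2\eta k}$. Split the columns into groups of $kM$, and give range zero to those left over. Apply (a), with $\alpha=1/k$, to each group in turn, using the current residual as the label vector. Each group multiplies the guaranteed squared radius by $K^{-2(1-\eta)k}$. These radii are deterministic, so the ranges are too. A union bound over the groups proves (b).

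For (c), at most $K^N$ balls of radius $r$ can cover $\mathcal B$ only if $K^Nr^M\ge(R\sqrt M)^M$. This proves the first assertion. For the second, condition on $X$, so that $y\sim\mathcal N(0,\rho XX^\top+\sigma^2I)$. The mutual information between $y$ and $\hat w$ is at most $N\log K$. It is at least the differential entropy of $y$ minus $\frac M2\log(2\pi e\,\E\|y-X\hat w\|^2/M)$. Rearranging gives the bound. \qed

\section{Proof of Theorem~\ref{thm:grid}}\label{app:grid}

By scaling, take $D=1$. In this appendix $c$ and $C$ denote absolute constants.

\subsection{The Cholesky Profile}
For a law $\mu$ on $(0,\infty)$, define its \emph{profile} $\varsigma:(0,1)\to(0,\infty)$ by
\begin{equation}\label{eq:profile}
x=\int\frac{\lambda}{\lambda+\gamma}\,d\mu,\qquad\varsigma(x)=\frac{\gamma x}{1-x},\qquad\gamma>0 .
\end{equation}
Thus $\varsigma(x)=1/S_\mu(-x)$, where $S_\mu$ is Voiculescu's $S$-transform. For compactly supported $\mu$, we have $\varsigma(0+)=\int\lambda\,d\mu$.

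Suppose that a positive definite, orthogonally invariant matrix has a limiting spectral law with profile $\varsigma$. We use three standard facts.
\begin{itemize}
\item Its inverse has limiting profile $1/\varsigma(1-x)$.
\item A principal submatrix of relative size $t$ has limiting profile $\varsigma(tx)$.
\item If the matrix is $\Sigma$ and $\alpha>1$, then $X^\top X$ has limiting profile $(\alpha-x)\varsigma(x)$.
\end{itemize}
The first is immediate from \eqref{eq:profile}. The others are the multiplicativity of the $S$-transform, applied to a projection and to a Wishart matrix \cite{NS,CS}. They extend to unbounded support by truncation \cite{BV}. The link between the $S$-transform and determinants of compressions also appears in \cite{Kargin}.

\begin{lemma}\label{lem:kappa}
Let $\mu$ have compact support in $(0,\infty)$, and let $0<r<1$. If $f(x)=\varsigma(x)(1-r/x)$ has a critical point $x\in(0,1)$, then $\kappa_\mu(r)\le f(x)$.
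\end{lemma}

\begin{proof}
Let $G_j=\int(\lambda+\gamma)^{-j}d\mu$. By \eqref{eq:profile}, $f=(1-r)/G_1-\gamma$. At a critical point, $G_1^2/G_2=1-r$. So $\tau=G_2^{-1/2}/(\lambda+\gamma)$ is admissible, and $\int\lambda\tau^2d\mu=G_1/G_2-\gamma=f(x)$.
\end{proof}

From now on, $\varsigma$ is the limiting profile of the matrix $H=U^\top U$ in the theorem.

\begin{lemma}\label{lem:block}
Fix $0<x_1<x_2<1$. Let $I=\{\lfloor x_1N\rfloor+1,\dots,\lfloor x_2N\rfloor\}$ and $H_I=U_{II}^\top U_{II}$. Then $H_I$ is orthogonally invariant and has limiting profile
\[
\varsigma_I(x)=\varsigma\bigl(x_1+(x_2-x_1)x\bigr).
\]
With high probability its spectrum lies in a fixed compact subset of $(0,\infty)$. Moreover, $\frac1N\sum_{i\in I}|U_{ii}^2-\varsigma(i/N)|\to0$ in probability.
\end{lemma}

\begin{proof}
To obtain $H_I$, take the leading $\lfloor x_2N\rfloor$ corner of $H$, invert it, restrict to $I$, and invert again. This gives the invariance and the profile.

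We claim that a corner of $H$ of relative size $t<1$ has its smallest eigenvalue bounded below, with high probability. Let $d=\lfloor(1-t)N/2\rfloor$. All but the lowest $d$ eigenvalues of $H$ exceed a fixed $c_1>0$. The lowest $d$ eigenvectors span a space distributed as the range of an $N\times d$ Gaussian matrix. By the standard bounds on extreme singular values, every unit vector in this space has norm at least a fixed $c_2>0$ on the coordinates outside the corner. So the sine of the angle between this space and the coordinate space of the corner is at least $c_2$. The corner is therefore bounded below by $c_1c_2^2$, as claimed.

The claim bounds $H_I$ from below. The same claim for $H^{-1}$ bounds $H_I$ from above, because $H_I$ is a submatrix of the inverse of the trailing $N-\lfloor x_1N\rfloor$ corner of $H^{-1}$.

Finally, for $i=\lfloor x_1N\rfloor+1$, the number $U_{ii}^2$ is the first diagonal entry of $H_I$. By invariance and boundedness, it converges in probability to $\varsigma_I(0+)=\varsigma(x_1)$. This holds for every $x_1$. All $U_{ii}^2$ with $i\in I$ lie between the extreme eigenvalues of $H_I$, so dominated convergence proves the last assertion.
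\end{proof}

\subsection{The Scalar Channel on the Integers}
Let $\varphi_t$ be the $\mathcal N(0,t)$ density and let $p_t(y)=\sum_{k\in\Z}\varphi_t(y-k)$. The discrete Gaussian $Q_{t,y}(k)=\varphi_t(y-k)/p_t(y)$ has variance $t\xi_t(y)$, where
\[
\xi_t=1+t(\log p_t)'' .
\]
Its mean $y+t(\log p_t)'(y)$ takes every real value as $y$ varies.

Start the scalar channel from $Q_{t_0,y_0}$. Its posterior at time $s$ is $Q_{t,Y}$, where $1/t=1/t_0+s$ and $Y=t(y_0/t_0+h_s)$. The pair $(Y,Z)$ has density $\varphi_{t_0-t}(y-y_0)\varphi_t(k-y)/p_{t_0}(y_0)$. Hence $Y$ modulo $1$ has density
\begin{equation}\label{eq:bridge}
\frac{p_{t_0-t}(y-y_0)}{p_{t_0}(y_0)}\;p_t(y).
\end{equation}
Define
\[
\Phi(z)=\int_0^1(1-\xi_{1/z})^2\,p_{1/z}\,dy,\qquad j(a)=\Phi(2\pi e^{1+a})-1_{a>0}.
\]

\begin{lemma}\label{lem:scalar}
The law $Q_{t_0,y_0}$ is $C\max(1,t_0)$-regular. If $t_0\ge2$, $z=1/t\ge1/t_0$ and $\xi=\xi_t(Y)$, then
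\[
\E(1-\xi)^2\le\Phi(z)+Ce^{-t_0},\qquad\bigl|\E\xi^q-1_{z\le2\pi e}\bigr|\le C\min(z,1/z)\quad(q=1,2).
\]
Moreover, $|j(a)|\le Ce^{-|a|}$ and $\int_\R j(a)\,da=1$.
\end{lemma}

\begin{proof}
For $t\ge1$, the series $p_t=1+2\sum_{k\ge1}e^{-2\pi^2k^2t}\cos(2\pi ky)$ gives $p_t\ge1/2$ and
\[
|p_t-1|+|\xi_t-1|\le Ce^{-2t}.
\]
For $t\le1$, let $[y]$ be the integer nearest to $y$. Then $Q_{t,y}([y]+k)\le e^{-|k|(|k|-1)/2}$, so $t\xi_t\le C$. These bounds prove regularity, since the tilts of $Q_{t_0,y_0}$ are laws $Q_{t,y}$ with $t\le t_0$.

Bounding the variance by the second moment about $[y]$ gives, for $t\le1$,
\[
\int_0^1t\xi_t\,p_t\,dy\le\int_\R[y]^2\varphi_t(y)\,dy\le Ce^{-c/t}.
\]
Hence $\int_0^1(\xi_t+\xi_t^2)p_t\,dy\le Cz^2e^{-cz}$ for $z\ge1$. For $t\le t_0/2$, the ratio in \eqref{eq:bridge} is at most $1+Ce^{-t_0}$. For $t>t_0/2$, we have $|1-\xi_t|\le Ce^{-t_0}$. Together these estimates prove all the stated inequalities.

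To compute $\int j$, put
\[
\mathcal S(t)=\int_0^1p_t\log p_t\,dy,\qquad\mathcal J(t)=-\int_0^1p_t(\log p_t)''\,dy=\frac1t\int_0^1(1-\xi_t)p_t\,dy .
\]
The heat equation $\partial_tp_t=p_t''/2$ and integration by parts give
\[
\mathcal S'=-\frac{\mathcal J}2,\qquad\mathcal J'=-\int_0^1p_t\bigl((\log p_t)''\bigr)^2dy=-\frac{\Phi(1/t)}{t^2}.
\]
Both $\mathcal S$ and $\mathcal J$ decay exponentially as $t\to\infty$. Therefore, as $t\to0$,
\[
\int_0^{1/t}\Phi(z)\frac{dz}z=t\mathcal J(t)+2\mathcal S(t)=1-\log(2\pi et)+o(1).
\]
With $1/t=2\pi e^{1+a}$, the right side is $1+a+o(1)$. This says that $\int j=1$.
\end{proof}

\subsection{Rounding One Block}

\begin{lemma}\label{lem:one}
There is an absolute constant $L_0$ such that the following holds for $L\ge L_0$. Let $\nu$ be a $C^1$ probability density on $[0,L]$ with $\frac1{4L}\le\nu\le\frac4L$, extended by zero, and let $G(\ell)=\int_\ell^\infty\nu$. Suppose that a block in Lemma~\ref{lem:block} has $\varsigma_I(G(\ell))$ proportional to $e^\ell$ on $(0,L)$. Then, with high probability, for every $w\in\R^I$ Algorithm~\ref{alg} produces $\hat w\in\prod_{i\in I}\Delta_i\Z$ with
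\[
\frac1{|I|}\E\|\hat w-w\|_{H_I}^2\le1+C\Bigl(\int_0^L|\nu'|+\frac{\log L}L\Bigr).
\]
\end{lemma}

\begin{proof}
Rescale $H_I$, the steps and the target together so that $\varsigma_I(G(\ell))=e^\ell$. Write $\kappa$ for the function $\kappa_\mu$ of the limiting law of $H_I$.

Let $0<r\le1-8/L$ and $f(x)=\varsigma_I(x)(1-r/x)$. Then $f(r)=0$ and $f(1-)=1-r$. Since $\log\varsigma_I(x)\ge L(1-x)/4$, we have $f(\frac{1+r}2)\ge e(1-r)/2>f(1-)$. So $f$ has an interior maximum on $(r,1)$, and Lemma~\ref{lem:kappa} gives
\begin{equation}\label{eq:kappa}
\kappa(r)\le\frac1r\max_{0\le\ell'\le L}e^{\ell'}\bigl(G(\ell')-r\bigr).
\end{equation}

Put $t_0=50\log L$. Let $P_i$ be the law $Q_{t_0/\Delta_i^2,y_i}$ scaled by $\Delta_i$, with $y_i$ chosen so that its mean is $w_i$. By Lemmas~\ref{lem:block} and \ref{lem:scalar}, these laws are $V_*$-regular for a fixed $V_*$. Lemma~\ref{lem:block} also shows that the empirical law of $\log U_{ii}^2$ tends to $\nu$. In particular, $t_0/\Delta_i^2\ge2\log L$ for all but $o(N)$ indices. We bound the integral in \eqref{eq:round}.

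Change time by $e^\ell=s+1/t_0$. Let $\xi_i$ be $e^\ell$ times the posterior variance of coordinate $i$, and let $\langle\cdot\rangle$ denote expectation averaged over $i\in I$. The integral becomes
\[
\int_{-\log t_0}^\infty e^{-\ell}\langle\xi^2\rangle\,\kappa(r)\,d\ell,\qquad r=\frac{\langle\xi\rangle^2}{\langle\xi^2\rangle}\ge1-\langle(1-\xi)^2\rangle .
\]
Lemma~\ref{lem:scalar} applies to all but $o(N)$ coordinates, with $z=e^\ell\Delta_i^2=2\pi e^{1+\ell}/U_{ii}^2$. For large $N$, uniformly in $w$ and in $\ell\le L$, it gives
\begin{equation}\label{eq:r0}
r\ge r_0:=G(\ell)-(j*\nu)(\ell)-\frac C{L^2},\qquad\max\bigl(\langle\xi\rangle,\langle\xi^2\rangle\bigr)\le G(\ell)+\frac CL .
\end{equation}
Note that $|r_0-G(\ell)|\le C/L$. Fix a large absolute constant $A_0$, take $L_0$ much larger, and split the integral into three parts.

\emph{Early times, $\ell\le A_0$.} Here $r\ge1-C_1/L$ for an absolute $C_1\ge8$. Apply \eqref{eq:kappa} at $1-C_1/L$ and use $G(\ell')\le1-\ell'/(4L)$. This gives $\kappa(r)\le C/L$. Since $\int_0^\infty\bar u=\bar v(0)\le Ct_0$, this part is at most $C\log L/L$.

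\emph{Late times, $\ell\ge L-A_0$.} Here $\kappa\le\varsigma_I(0+)=e^L$. The integral of $\bar u$ over these times equals the value of $\bar v=e^{-\ell}\langle\xi\rangle$ at $\ell=L-A_0$. By \eqref{eq:r0}, this is at most $Ce^{-L}/L$. So this part is at most $C/L$.

\emph{Intermediate times, $A_0\le\ell\le L-A_0$.} For large $A_0$,
\[
\frac{L-\ell}{8L}\le r_0\le1-\frac8L,\qquad\frac{\langle\xi^2\rangle}{r_0}\le1+\frac C{L-\ell}.
\]
Apply \eqref{eq:kappa} at $r_0$ and write $\ell'=\ell+a$. We have
\[
G(\ell+a)-r_0=(j*\nu)(\ell)-\int_\ell^{\ell+a}\nu+\frac C{L^2},
\]
which is negative for $a\ge A_0$. Let $|d\nu|$ be the variation measure of $\nu$, including its two jumps, and put
\[
\Theta(\ell)=L^{-2}+\int e^{-|\ell-z|/2}\,|d\nu|(z).
\]
Since $\int j=1$ and $j$ has exponential tails, $|(j*\nu)(\ell)-\nu(\ell)|\le C\Theta(\ell)$. Also
\[
\Bigl|\int_\ell^{\ell+a}\nu-a\nu(\ell)\Bigr|\le|a|e^{|a|/2}\Theta(\ell).
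\]
Hence, for all $a\le A_0$,
\[
e^a\bigl(G(\ell+a)-r_0\bigr)\le(1-a)e^a\nu(\ell)+C\Theta(\ell)\le\nu(\ell)+C\Theta(\ell).
\]
So this part is at most
\[
\int_{A_0}^{L-A_0}\Bigl(1+\frac C{L-\ell}\Bigr)\bigl(\nu+C\Theta\bigr)\,d\ell\le1+C\Bigl(\int_0^L|\nu'|+\frac{\log L}L\Bigr).
\]
Proposition~\ref{prop:round} with $\eta=1/L$ completes the proof.
\end{proof}

\subsection{Assembling the Blocks}
Partition the indices into consecutive blocks $I$. Since $U$ is upper triangular,
\[
\|\hat w-w\|_H^2=\sum_I\|\hat w_I-w_I'\|_{H_I}^2,
\]
where $w_I'$ depends only on $U$, $w$ and the later blocks of $\hat w$. We round the blocks from last to first. Lemma~\ref{lem:one} holds for all targets simultaneously, so this dependence is harmless. Any index can also be treated as its own block and rounded to the nearest grid point, at cost at most $U_{ii}^2\Delta_i^2/4=\pi e/2$. This already proves the theorem for $\theta\ge1/20$, so assume $\theta<1/20$.

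Let $x(\ell)=\int\frac\lambda{\lambda+e^\ell}\,d\mu_\Sigma$, where $\mu_\Sigma$ is the limiting law of $\Sigma$. The function $g=-x'$ is the density of $\log\lambda$ convolved with the logistic density. It is smooth and positive, with $\int|g'|\le\theta$ and $g\le\theta/2$. By \eqref{eq:profile},
\[
\log\varsigma(x(\ell))=\ell+\psi(x(\ell)).
\]
Here $\psi(x)=\log\frac x{1-x}$ if $H=\Sigma$, and $\psi(x)=\log\frac{x(\alpha-x)}{1-x}$ if $H=X^\top X$. In both cases
\[
0\le\psi'\le\frac1{x(1-x)},\qquad|\psi''|\le\frac1{x^2}+\frac1{(1-x)^2}.
\]

Round the indices with $i/N\notin(2\theta,1-2\theta]$ singly. This costs $O(\theta N)$. On the remaining range, $g\psi'\le1/2$. So $\log\varsigma$ is strictly decreasing there, and it maps Lebesgue measure to a measure with a smooth positive density $\nu_0$. In the parameter $\ell$,
\[
\nu_0=\frac g{1-g\psi'}\le\theta,\qquad\frac{d\nu_0}{d\ell}=\frac{g'-g^3\psi''}{(1-g\psi')^2}.
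\]
The variation of $\nu_0$ on its compact interval is therefore at most
\[
4\theta+\theta^2\int_{2\theta}^{1-2\theta}|\psi''|\,dx\le5\theta .
\]

Cut this interval from left to right. End a piece when $\nu_0$ first reaches twice or half its value $n_k$ at the left end of that piece. There are finitely many pieces. Let $L_k$, $m_k$ and $T_k$ be the length, the mass and the variation of $\nu_0$ on piece $k$. Every piece except the last has $T_k\ge n_k/2$, and every piece has $n_kL_k/2\le m_k\le2n_kL_k$. Thus
\[
\sum_kT_k\le5\theta,\qquad n:=\sum_kn_k\le11\theta,\qquad\sum_kn_kL_k\le2 .
\]

Piece $k$ corresponds to a block of relative size $m_k$. Its normalized density $\nu_0/m_k$ lies between $1/(4L_k)$ and $4/L_k$. If $L_k\ge L_0$, use Lemma~\ref{lem:one}. Otherwise round its indices singly, and note that $m_k\le2L_0n_k$. In either case the expected cost, divided by $N$, is at most
\[
m_k+C\bigl(T_k+n_k\log(2+L_k)\bigr)+o(1).
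\]
By Jensen's inequality,
\[
\sum_kn_k\log(2+L_k)\le n\log(2+2/n)\le C\theta\log(2+1/\theta).
\]
Since $\sum_km_k\le1$, summing over the blocks proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:gen}}\label{app:gen}

Condition on $X$ and $\Sigma$ in the event of Theorem~\ref{thm:grid}. The least squares solution $w^{\rm LS}$ satisfies $w^{\rm LS}-w^0\sim\mathcal N(0,\sigma^2H^{-1})$. With $z=\hat w-w^{\rm LS}$,
\[
\|y-X\hat w\|^2=\|y-Xw^{\rm LS}\|^2+\|z\|_H^2 .
\]
The position of $w^{\rm LS}$ relative to the shifted grid is uniform modulo $\mathcal L$ and independent of $(w^0,w^{\rm LS})$. We run the algorithm on this reduced position. The exact minimizer is almost surely unique, and its error also depends only on this position. In both cases, $z$ is independent of $w^{\rm LS}-w^0$.

Let $S=D^{-1}H^{1/2}\E[zz^\top]H^{1/2}$, with eigenvalues $s_i$. By \eqref{eq:shannon} and Theorem~\ref{thm:grid},
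\[
\det S\ge1,\qquad1\le\ntr S\le1+\delta .
\]
The upper bound applies to the exact minimizer because its loss is at most that of the algorithm. This proves the assertion about the training loss.

Since $(\sqrt s-1)^2\le s-1-\log s$, we obtain $\frac1N\sum_i(\sqrt{s_i}-1)^2\le\delta$. By Cauchy--Schwarz,
\[
\frac1N\sum_i|s_i-1|\le2\sqrt\delta+\delta .
\]
Put $W=H^{-1/2}\Sigma H^{-1/2}$. Independence removes the cross term in the generalization error, so
\[
2E_g=\sigma^2+(\sigma^2+D)\ntr W+D\ntr\bigl(W(S-I)\bigr).
\]
The last term is at most $D\|W\|(2\sqrt\delta+\delta)$ in absolute value. Finally, $W$ has the same spectrum as $(X_0^\top X_0)^{-1}$. Hence $\ntr W\to1/(\alpha-1)$ and $\|W\|\to(\sqrt\alpha-1)^{-2}$ in probability, which proves the theorem. \qed

\end{document}
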